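# When a Spectral Alarm Certifies Stability: Coupled Feedback Networks with Time-Varying Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—A coupled feedback network $L_t=\Phi\,\mathrm{diag}(\gamma_t)$ is identified from the motion of its gains $\gamma_t$, yet its alarm boundary $\rho(L_t)=1-\theta/2$ is derived with the gains frozen. We determine when staying below this boundary guarantees stability of the period-to-period correction dynamics. The coupling $\Phi$ is a fixed nonnegative $n\times n$ matrix, each gain path is bounded away from zero and infinity, and all channels share one reversal fraction $\theta\in(0,1]$. The boundary is exact if and only if every strongly connected component of $\Phi$ is diagonally similar to a symmetric positive semidefinite matrix. Every other network is destabilized by some arbitrarily slow gain cycle that stays below the boundary. We then find how far the alarm must be lowered when log-gains move by at most $\delta$ per period. For a fixed entrywise positive $\Phi$, the required margin as $\delta\to0$ is zero, of order $\delta^2$, or of order $\delta$, and we characterize each case. For $n\delta\le\theta^3/16$, the margin $\sqrt{\theta n\delta}$ suffices for every network, and for $n\ge3$ this is optimal up to an absolute constant.

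## I. Introduction

Feedback loops that act through a shared medium leave displacements behind, and the correction of one period's displacement feeds the next period's loops. Woo [1] models such a system by a nonnegative coupling $\Phi$, disclosed gains $\gamma_t$, and a fraction $\theta$ of displacement reversed each period. Variation in the gains identifies $\Phi$. A monitor then compares the spectral radius $\rho(L_t)$ with the boundary $1-\theta/2$.

These two steps make opposite demands. Identification needs the gains to move, while the boundary is computed as if they did not. Accordingly, [1] presents the boundary only as a heuristic for slow variation. We ask two questions. *For which networks is a silent alarm a guarantee of stability? For the others, how much margin does gain motion cost?*

The first answer does not depend on the speed of the gains. Away from a special symmetric class, the network can draw amplification from a closed tour of operating points along which the monitored statistic is constant.

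*Contributions.* (i) We characterize the nonnegative networks for which the frozen boundary is exact (Theorem 1). They are also exactly the networks for which the spectral radius is submultiplicative over all diagonal rescalings (Corollary 1). (ii) We find the order of the required margin for every network that is entrywise positive or has diagonally symmetrizable components (Theorem 2). (iii) For slow gains, we give a margin that uses no knowledge of $\Phi$ and prove that its order is optimal from three channels on (Theorem 3). Table I summarizes the results. All of them concern the true matrix $L_t$; estimation error is a separate issue.

**Table I. Required margin when log-gains move by at most $\delta$ per period.**

| Network | Margin | Range |
|---|---|---|
| All components diagonally symmetrizable and semidefinite | $0$ | any speed |
| All components diagonally symmetrizable, some indefinite | $\Theta(\delta^2)$ | fixed $\Phi$, $\delta\to0$ |
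| Entrywise positive, not diagonally symmetrizable | $\Theta(\delta)$ | fixed $\Phi$, $\delta\to0$ |
| Worst case over networks with $n\ge3$ channels | $\Theta(\sqrt{\theta n\delta})$ | $n\delta\le\theta^3/16$ |

## II. Related Work

*Slowly varying and switched systems.* A bounded system with a uniform frozen stability margin is stable if it varies slowly enough [2]. For general $n$-dimensional differential systems, the classical freezing estimate bounds the excess growth rate by the power $1/(n+1)$ of the rate of variation [3]. Theorem 3 obtains the power $1/2$ in every dimension, with the sharp dependence on $n$. It does so by using nonnegativity and measuring speed in relative terms. It is well known that switching can destabilize positive systems [4].

*Spectral radii of diagonal rescalings.* Johnson and Bru [5] bound the spectral radius of a product through the Perron vectors of its factors. Altenberg [6] proves $\rho(\Phi^2\Gamma)\le\rho(\Phi)\rho(\Phi\Gamma)$ for nonnegative diagonal $\Gamma$ when $\Phi\ge0$ is diagonally symmetrizable with positive eigenvalues. Corollary 1 gives a converse for products of arbitrary length. The map $\Gamma\mapsto\rho(\Phi\Gamma)$ is convex for symmetrizable semidefinite matrices and for inverse M-matrices [7], [8]. Remark 1 shows that convexity does not make the alarm exact.

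*Geometric amplification.* Slow cycles in a non-self-adjoint system produce a geometric amplification factor [9], which can cause instability [10]. For slowly switched positive systems, Monmarché, Schreiber and Strickler [11] express this factor through overlaps of consecutive Perron vectors. Our Lemma 4 is a discrete-time counterpart with an error bound suited to small steps. Ozawa and Schomerus [12] list symmetries, including reciprocity, that suffice to make the factor trivial on closed paths. The main new step in Theorem 1 is a converse. For gain modulation of an irreducible aperiodic nonnegative matrix, triviality near a single point of the alarm boundary forces reciprocity of the whole network.

## III. Problem Formulation

### A. The correction chain

Fix $\Phi\in\mathbb R_{\ge0}^{n\times n}$ and $\theta\in(0,1]$. Write $\Gamma_t=\mathrm{diag}(\gamma_t)$, $L_t=\Phi\Gamma_t$ and $M_t=(I-L_t)^{-1}-I$. With each period's own gains, the uncorrected displacement of [1] follows

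$$
\mathbf e_t=A_t\mathbf e_{t-1}+M_t\boldsymbol\varepsilon_t,\qquad A_t=(1-\theta)I-\theta M_t=I-\theta(I-L_t)^{-1}. \tag{1}
$$

Put $r_*=1-\theta/2$. For complex $\lambda\ne1$,

$$
\Big|1-\frac{\theta}{1-\lambda}\Big|<1\iff \operatorname{Re}\lambda<r_*. \tag{2}
$$

The spectral radius of a nonnegative matrix is an eigenvalue. Hence the frozen chain is stable exactly when $\rho(L)<r_*$, whether or not the spectrum is real.

### B. The required margin

**Assumption 1 (Gain paths).** Each gain path lies in a compact subset of $(0,\infty)^n$, which may depend on the path.

The *speed* of a path is $\sup_{j,t}|\log(\gamma_{j,t+1}/\gamma_{j,t})|$. A path is *stable* if $\|A_t\cdots A_{s+1}\|\le C\lambda^{t-s}$ for some $C$, some $\lambda<1$, and all $t>s$. For $\delta\in(0,\infty]$ define

$$
m_\Phi(\delta)=\inf\Big\{m\in(0,r_*]:\ \text{every path of speed}\le\delta\text{ with }\sup_t\rho(L_t)\le r_*-m\text{ is stable}\Big\}.
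$$

This *required margin* is nondecreasing in $\delta$.

**Example 1.** Take $\theta=0.88$, the calibration in [1], so that $r_*=0.56$. Let $\Phi=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and alternate the gains between $(1.2,0.1)$ and $(0.1,1.2)$. Then $L_t^2=(1-\theta)I$, so $A_t=-L_t$. The monitor reads $\sqrt{0.12}\approx0.35$ in every period, but $A_{t+1}A_t$ has the eigenvalue $1.44$.

The *components* of $\Phi$ are its principal submatrices on the strongly connected components of its graph. We call a matrix $\Phi$

- *reciprocal* if $W\Phi$ is symmetric for some positive diagonal $W$;
- *semidefinite* if, in addition, $W\Phi\succeq0$.

Every $1\times1$ component is semidefinite. A component with a one-way edge is never reciprocal. A component is *aperiodic* if its cycle lengths have greatest common divisor one, as happens when it has a self-loop.

Conjugation by a positive diagonal matrix commutes with the gains and preserves $m_\Phi$. Passing to $W^{1/2}\Phi W^{-1/2}$, we may therefore take a reciprocal matrix to be symmetric.

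### C. Two standard tools

**Lemma 1 (Reduction to components).** A bounded block triangular system is stable if and only if its diagonal blocks are. Consequently, $m_\Phi(\delta)$ is the largest of the margins of the components of $\Phi$.

*Proof.* The diagonal blocks of a product are the products of the diagonal blocks. If these decay exponentially, variation of constants bounds the other blocks by a polynomial times a decaying exponential.

Now order the channels so that $\Phi$ is block triangular with its components on the diagonal. Then $A_t$ has the same form, and $\rho(L_t)$ is the largest of the components' radii. An unstable path of one component extends to the network by giving the other channels small constant gains. ∎

The next lemma combines a special case of von Neumann's inequality with the Schur test.

**Lemma 2 (One-step contraction).**

(i) Suppose $\|L\|\le s=r_*-\eta$ in a norm induced by an inner product, where $0<\eta\le\theta^2/8$. Then $\|I-\theta(I-L)^{-1}\|\le e^{-4\eta/\theta}$.

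(ii) Suppose $L\ge0$, and $u,v>0$ satisfy $Lv\le sv$ and $L^\top u\le su$. Then $\|L\|\le s$ in the norm $\|x\|^2=\sum_i(u_i/v_i)x_i^2$.

*Proof.* (i) Expanding both squares gives

$$
\|Lx-s^2x\|^2-s^2\|x-Lx\|^2=(1-s^2)\big(\|Lx\|^2-s^2\|x\|^2\big)\le0 .
$$

Hence $(I-L)^{-1}-\frac1{1-s^2}I=\frac1{1-s^2}(L-s^2I)(I-L)^{-1}$ has norm at most $s/(1-s^2)$. It follows that

$$
\|I-\theta(I-L)^{-1}\|\le\Big|1-\frac\theta{1-s^2}\Big|+\frac{\theta s}{1-s^2}=\max\Big\{1-\frac\theta{1+s},\ \frac{\theta-2\eta}{\theta+2\eta}\Big\}.
$$

The first term is at most $e^{-\theta/2}\le e^{-4\eta/\theta}$. The second is also at most $e^{-4\eta/\theta}$.

(ii) By Cauchy–Schwarz, $(Lx)_i^2\le sv_i\sum_jL_{ij}x_j^2/v_j$. Multiply by $u_i/v_i$ and sum over $i$. ∎

## IV. Exactness of the Frozen Boundary

**Theorem 1 (Exactness).** For $\Phi\ge0$ and $\theta\in(0,1]$, the following are equivalent under Assumption 1:

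(i) $m_\Phi(\infty)=0$, that is, every gain path with $\sup_t\rho(L_t)<r_*$ is stable;

(ii) $m_\Phi(\delta)=0$ for some $\delta>0$;

(iii) every component of $\Phi$ is semidefinite.

Thus no speed limit makes the boundary exact unless it is already exact at all speeds. That (i) implies (ii) is immediate. Section IV-A gives the elementary implication from (iii) to (i), and Sections IV-B and IV-C prove that (ii) implies (iii).

### A. A common norm

By Lemma 1 we may assume that $\Phi$ is symmetric positive semidefinite. Give its range $\mathcal R$ the inner product $x^\top\Phi^+y$, where $\Phi^+$ is the pseudoinverse. Every $L_t$ maps into $\mathcal R$, and $x^\top\Phi^+L_ty=x^\top\Gamma_ty$ for $x,y\in\mathcal R$. So $L_t$ is self-adjoint on $\mathcal R$, with norm $\rho(L_t)$.

By Lemma 2(i), the $A_t$ contract $\mathcal R$ uniformly in this one norm. On $\mathbb R^n/\mathcal R$ they act as $(1-\theta)I$. Lemma 1 gives stability. ∎

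### B. Perron vectors along the boundary

Let $\Phi$ be irreducible with $n\ge2$. Fix gains $\bar\gamma$ with $\rho(\Phi\bar\Gamma)=r_*$. Let $u,v>0$ be left and right Perron vectors of $\Phi\bar\Gamma$ with $u^\top v=1$, and put $U=\mathrm{diag}(u)$ and $V=\mathrm{diag}(v)$. Define

$$
P=r_*^{-1}V^{-1}\Phi\bar\Gamma V,\qquad \langle x,y\rangle=\sum_iu_iv_ix_iy_i,\qquad H=\{h:\langle h,\mathbf 1\rangle=0\}.
$$

Norms and adjoints in the rest of this section refer to this inner product. We have $P\mathbf 1=P^*\mathbf 1=\mathbf 1$. Both $P$ and $P^*$ preserve $H$, and $I-P$ is invertible on $H$. With $W=U(\bar\Gamma V)^{-1}$,

$$
UVP=r_*^{-1}(\bar\Gamma V)\,W\Phi\,(\bar\Gamma V). \tag{3}
$$

Hence $\Phi$ is reciprocal if $P$ is self-adjoint, and semidefinite if $P$ is also positive semidefinite.

For $h\in H$, let $\lambda(h)=\rho(P\,\mathrm{diag}(e^h))$ and $P_h=P\,\mathrm{diag}(e^h)/\lambda(h)$. The gains

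$$
\gamma_j(h,m)=(1-m/r_*)\,\bar\gamma_j\,e^{h_j}/\lambda(h)
$$

give $V^{-1}LV=(r_*-m)P_h$. The monitor therefore reads exactly $r_*-m$, whatever $h$ is.

Let $f(h)$ and $\tilde g(h)$ be the Perron vectors of $P_h$ and $P_h^*$ that lie in $\mathbf 1+H$. They are analytic in $h$, because the Perron root is simple. First-order perturbation gives $\lambda(h)=1+\langle\mathbf 1,Ph\rangle+O(\|h\|^2)=1+O(\|h\|^2)$. Differentiating the two eigenvector equations then gives

$$
f(h)=\mathbf 1+(I-P)^{-1}Ph+O(\|h\|^2),\qquad \tilde g(h)=\mathbf 1+(I-P^*)^{-1}h+O(\|h\|^2). \tag{4}
$$

Their overlap is thus governed by the operator

$$
K=P(I-P)^{-2}\quad\text{on }H .
$$

In particular,

$$
Z(h):=\langle\tilde g(h),f(h)\rangle=1+\langle h,Kh\rangle+O(\|h\|^3). \tag{5}
$$

Set $g=\tilde g/Z$. Then $\Pi(h)=f(h)\langle g(h),\cdot\,\rangle$ is the Perron projector of $P_h$.

The operator $K$ is the Koebe function $z/(1-z)^2$ evaluated at $P$. That function is injective on the open unit disk, which lets us pass symmetry from $K$ back to the network.

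**Lemma 3 (Rigidity).** Suppose $K$ is self-adjoint. (i) If $\Phi$ is aperiodic, it is reciprocal. (ii) If $K\succeq0$, then $\Phi$ is semidefinite.

*Proof.* The space $H$ is the orthogonal sum of the eigenspaces $H_c$ of $K$, with $c$ real. Each is invariant under $P$, and $P=c(I-P)^2$ on $H_c$. If $c=0$, then $P=0$ there.

If $c\ne0$, let $z\in\mathbb C$ be an eigenvalue of $P$ on $H_c$. Then $0<|z|\le1$ and

$$
z+z^{-1}=2+c^{-1},\qquad (P-zI)(P-z^{-1}I)=0\ \text{ on }H_c .
$$

In case (i), aperiodicity gives $|z|<1$. Since $z+z^{-1}$ is real, $z$ is then real. In case (ii), $z+z^{-1}>2$ forces $z\in(0,1)$.

In both cases $|z^{-1}|>1$, so $P-z^{-1}I$ is invertible and $P=zI$ on $H_c$. Hence $P$ is self-adjoint on $\mathbb R\mathbf 1\oplus H$, with nonnegative eigenvalues in case (ii). Apply (3). ∎

### C. Destabilizing cycles

Consider a closed chain $h_0,h_1,\dots,h_k=h_0$ in $H$. Put $\omega_i=\langle g(h_{i+1}),f(h_i)\rangle$ and $s=\max_i\|h_{i+1}-h_i\|$. Let $\Psi$ be the transition matrix of (1) over one cycle of the periodic path that holds each of $\gamma(h_1,m),\dots,\gamma(h_k,m)$ for $N$ periods.

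**Lemma 4 (Growth over a cycle).** There is a constant $C_0$ with the following property. For every $\xi\in(0,\frac14]$ there are $N\ge1$ and $\epsilon_0>0$ such that, whenever all $\|h_i\|\le\epsilon_0$ and $0\le m\le\epsilon_0$,

$$
\log\rho(\Psi)\ \ge\ \sum_{i=0}^{k-1}\log\omega_i-C_0\xi ks^2-\frac{5kNm}{\theta}. \tag{6}
$$

*Proof.* Let $C$ be a Lipschitz constant of $f$ and $g$ on the unit ball of $H$, and put $C_0=8C^2$. Conjugate by $V$, so that $A=I-\theta(I-(r_*-m)P_h)^{-1}$. Then $-Af(h)=\nu f(h)$ with $\nu=(\theta-2m)/(\theta+2m)$. Write

$$
(-A/\nu)^N=\Pi+Q,\qquad Q=(-A/\nu)^N(I-\Pi).
$$

At $(h,m)=(0,0)$, (2) places all other eigenvalues of $A$ in the open unit disk. Choose $N$ so that $\|Q\|<\xi$ there. Then choose $\epsilon_0\le1$ so small that, throughout the allowed range,

$$
\|Q\|\le\xi,\qquad \nu\ge e^{-5m/\theta},\qquad Cs\le\tfrac14,\qquad \omega_i\ge\tfrac34 .
$$

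Extend the chain periodically, and let a subscript $i$ denote evaluation at $h_i$. Set $x_0=f_0$ and $x_{i+1}=(\Pi_{i+1}+Q_{i+1})x_i$. Decompose $x_i=\alpha_if_i+y_i$ with $\langle g_i,y_i\rangle=0$. Then

$$
\alpha_{i+1}=\omega_i\alpha_i+\langle g_{i+1}-g_i,y_i\rangle,\qquad y_{i+1}=Q_{i+1}\big(\alpha_i(f_i-f_{i+1})+y_i\big).
$$

Suppose $\alpha_i>0$ and $\|y_i\|\le4\xi Cs\,\alpha_i$, as holds at $i=0$. Then

$$
\alpha_{i+1}\ge(\omega_i-4\xi C^2s^2)\alpha_i\ge\alpha_i/2,\qquad \|y_{i+1}\|\le2\xi Cs\,\alpha_i\le4\xi Cs\,\alpha_{i+1}.
$$

So these bounds hold for all $i$, and $\log(\alpha_{i+1}/\alpha_i)\ge\log\omega_i-8\xi C^2s^2$. Restoring the factor $\nu^{kN}$ per cycle and applying the spectral radius formula gives (6). ∎

**Proposition 1 (Instability below the boundary).** Let $\Phi$ be irreducible and not semidefinite. Fix any $\bar\gamma$ with $\rho(\Phi\bar\Gamma)=r_*$ and any neighborhood of it. There is $c>0$ such that, for all small $\delta$, the neighborhood contains a periodic path of speed at most $\delta$ with

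$$
\sup_t\rho(L_t)\le r_*-c\delta^2\qquad\text{and}\qquad\rho(\Psi)>1 .
$$

If $\Phi$ is aperiodic and not reciprocal, $c\delta^2$ may be replaced by $c\delta$.

*Proof.* The path in Lemma 4 has speed $O(s)$. By Lemma 3(ii), one of the following two cases occurs. By Lemma 3(i), the first occurs whenever $\Phi$ is aperiodic and not reciprocal.

*Case 1: $K$ is not self-adjoint.* Choose $a,b\in H$ with $\kappa=\langle b,Ka\rangle-\langle a,Kb\rangle>0$. Let $h(\tau)=\epsilon(a\cos\tau+b\sin\tau)$, and let dots denote derivatives along this loop. Since $\dot{\tilde g}\in H$,

$$
\langle\dot g,f\rangle=\frac{\langle\dot{\tilde g},f-\mathbf 1\rangle}{Z}-\frac{\dot Z}{Z}.
$$

The last term integrates to zero. By (4),

$$
\Omega:=\int_0^{2\pi}\langle\dot g,f\rangle\,d\tau=\int_0^{2\pi}\langle\dot h,Kh\rangle\,d\tau+O(\epsilon^3)=\pi\kappa\epsilon^2+O(\epsilon^3).
$$

Take $\xi=\frac14$. Fix $\epsilon$ so small that Lemma 4 applies, the loop stays in the given neighborhood, and $\Omega>0$.

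Let $h_i=h(2\pi i/k)$. Since $\omega_i=1+\langle g_{i+1}-g_i,f_i\rangle$, we have $\sum_i\log\omega_i=\Omega+O(1/k)$. Also $ks^2=O(1/k)$. With $m=\theta\Omega/(10kN)$, (6) gives $\log\rho(\Psi)\ge\Omega/2-O(1/k)$. The speed is $O(1/k)$, so taking $k$ of order $1/\delta$ gives instability with $m\ge c\delta$.

*Case 2: $K$ is self-adjoint, and $\langle a,Ka\rangle=-\kappa<0$ for some unit vector $a$.* Use the chain $0,\epsilon a,0$. By (5),

$$
\log(\omega_0\omega_1)=-\log Z(\epsilon a)=\kappa\epsilon^2+O(\epsilon^3).
$$

Take $\xi=\min\{\frac14,\kappa/(8C_0)\}$, which fixes $N$ independently of $\epsilon$. With $m=\theta\kappa\epsilon^2/(40N)$, (6) gives $\log\rho(\Psi)\ge\kappa\epsilon^2/2-O(\epsilon^3)$. The speed is $O(\epsilon)$, so taking $\epsilon$ proportional to $\delta$ gives instability with $m\ge c\delta^2$. ∎

Proposition 1 and Lemma 1 show that (ii) implies (iii), completing the proof of Theorem 1. The same argument yields a statement about matrices alone.

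**Corollary 1 (Submultiplicativity).** A nonnegative matrix $\Phi$ satisfies

$$
\rho(\Phi\Gamma_k\cdots\Phi\Gamma_1)\le\rho(\Phi\Gamma_k)\cdots\rho(\Phi\Gamma_1)
$$

for all $k$ and all positive diagonal $\Gamma_i$ if and only if every component of $\Phi$ is semidefinite.

*Proof.* For sufficiency, apply the common norm of Section IV-A to each component.

For necessity, suppose some component is not semidefinite. The inequality passes to that component when the other gains are taken small. Both cases above supply a closed chain with $\omega=\prod_i\omega_i>1$. By the inequality, every product of the matrices $P_{h_i}$ has spectral radius at most one, and hence trace at most $n$. Each $\Pi_i$ is the Cesàro limit of the powers of $P_{h_i}$. Therefore $\omega^j=\operatorname{tr}[(\Pi_k\cdots\Pi_1)^j]\le n$ for all $j$, a contradiction. ∎

## V. The Margin of a Given Network

**Theorem 2 (Quadratic and linear margins).** Fix $\Phi\ge0$ and $\theta\in(0,1]$.

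(i) Suppose every component is reciprocal and $0<\delta\le\theta/12$. Then every path of speed at most $\delta$ with $\sup_t\rho(L_t)\le r_*-30\delta^2/\theta^2$ is stable. If, in addition, some component is not semidefinite, then $m_\Phi(\delta)=\Theta(\delta^2)$ as $\delta\to0$.

(ii) If $\Phi$ is entrywise positive and not reciprocal, then $m_\Phi(\delta)=\Theta(\delta)$ as $\delta\to0$.

The explicit bound in (i) depends on neither the size of the network nor its spectral gap. The constants in $\Theta(\cdot)$ may depend on $\Phi$ and $\theta$.

*Proof.* Both lower bounds follow from Proposition 1 and Lemma 1.

(i) We may take $\Phi$ symmetric. Put $r=r_*-30\delta^2/\theta^2\ge\frac14$ and define

$$
\mathcal V_t(\mathbf e)=2\,\mathbf e^\top\Gamma_t\mathbf e-r^{-1}\mathbf e^\top\Gamma_t\Phi\Gamma_t\mathbf e .
$$

Fix $t$ and consider the unforced chain. Let $S=\Gamma_t^{1/2}\Phi\Gamma_t^{1/2}/r$, a symmetric matrix with spectrum in $[-1,1]$. Let $x=\Gamma_t^{1/2}\mathbf e_{t-1}$ and $y=\Gamma_t^{1/2}\mathbf e_t$. Then

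$$
\mathcal V_t(\mathbf e_{t-1})=x^\top(2I-S)x,\qquad y=\alpha(S)x,\qquad \alpha(s)=1-\frac{\theta}{1-rs}.
$$

In particular, the forms $\mathcal V_t$ are uniformly equivalent to the squared Euclidean norm.

Write $\Gamma_{t+1}=\Gamma_t(I+E)$, where $\|E\|^2\le(e^\delta-1)^2\le1.1\delta^2$. With $\beta=\theta r/2$,

$$
\begin{aligned}
\mathcal V_{t+1}(\mathbf e_t)-\mathcal V_t(\mathbf e_t)&=2(Ey)^\top(I-S)y-(Ey)^\top S(Ey)\\
&\le\beta\|(I-S)y\|^2+1.1(1+\beta^{-1})\delta^2\|y\|^2 .
\end{aligned}
$$

Define

$$
b(s)=\tfrac\theta2(r_*-rs)=\tfrac\theta2(r_*-r)+\beta(1-s),\qquad \zeta=\tfrac\theta2(r_*-r)-1.1(1+\beta^{-1})\delta^2 .
$$

Since $1+\beta^{-1}\le9/\theta$, we have $\zeta\ge(15-9.9)\delta^2/\theta>0$. On $[-1,1]$ we have $(1-s)^2\le(1-s)(2-s)$ and $1\le2-s$. Therefore

$$
\mathcal V_{t+1}(\mathbf e_t)\le x^\top(2I-S)\,\alpha(S)^2\,\big[(1-\zeta)I+b(S)\big]\,x .
$$

Finally, $1-\alpha(s)^2=2\theta(r_*-rs)/(1-rs)^2\ge b(s)$. Hence $\alpha^2(1+b-\zeta)\le e^{-b}e^{b-\zeta}=e^{-\zeta}$. This gives $\mathcal V_{t+1}(\mathbf e_t)\le e^{-\zeta}\mathcal V_t(\mathbf e_{t-1})$, and the path is stable.

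(ii) For positive vectors, let $d(x,y)=\max_i\log(x_i/y_i)-\min_i\log(x_i/y_i)$. By Birkhoff's theorem [13], the positive matrices $\Phi$ and $\Phi^\top$ contract $d$ by some factor $\tau<1$.

Let $u_t,v_t$ be the left and right Perron vectors of $L_t$, each with unit sum. Since $v_t\propto\Phi\Gamma_tv_t$ and $u_t\propto\Gamma_t\Phi^\top u_t$,

$$
d(v_t,v_{t+1})\le\tau\big(2\delta+d(v_t,v_{t+1})\big),\qquad d(u_t,u_{t+1})\le2\delta+\tau\,d(u_t,u_{t+1}).
$$

So each entry of $u_t$ and $v_t$ changes by a factor of at most $e^{2\delta/(1-\tau)}$ per period. The norm of Lemma 2(ii) then changes by at most the same factor.

For small $\delta$, suppose $\sup_t\rho(L_t)\le r_*-\theta\delta/(1-\tau)$. By Lemma 2, each $A_t$ contracts its own norm by $e^{-4\delta/(1-\tau)}$. These norms are uniformly equivalent by Assumption 1, so the path is stable. ∎

**Remark 1 (Convexity is not enough).** Let $T$ be the cyclic shift on three channels, and let $\Phi=4I+2T+T^2=7(2I-T)^{-1}$. This matrix is diagonally dominant and has a positive definite symmetric part. It is an inverse M-matrix, so its frozen stability region is convex [7]. But its two directed triangles have weights $8$ and $1$, so it is not reciprocal. Its required margin is of order $\delta$.

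## VI. The Margin of an Unknown Network

A monitor may know the gains without knowing whether $\Phi$ is reciprocal. The relevant quantity is then $m_n(\delta)=\sup_\Phi m_\Phi(\delta)$, taken over all nonnegative $n\times n$ matrices.

**Theorem 3 (Square-root law).** Let $\theta\in(0,1]$ and $0<n\delta\le\theta^3/16$.

(i) For every $\Phi\ge0$, every path of speed at most $\delta$ satisfying

$$
\sup_t\rho(L_t)\le1-\frac\theta2-\sqrt{\theta n\delta} \tag{7}
$$

is stable.

(ii) There is an absolute constant $c>0$ such that $m_n(\delta)\ge c\sqrt{\theta n\delta}$ for all $n\ge3$.

(iii) For fixed $\theta$, as $n\to\infty$ and $n\delta\to0$, we have $\liminf m_n(\delta)/\sqrt{\theta n\delta}\ge1/(2e)$.

Every component with at most two channels is reciprocal, so $m_2(\delta)=\Theta(\delta^2)$ by Theorem 2(i). A third channel changes the worst-case order from $\delta^2$ to $\sqrt\delta$.

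### A. A Lyapunov norm from the resolvent

*Proof of (i).* Put $m=\sqrt{\theta n\delta}\le\theta^2/4$, $r=r_*-m$ and $s=r_*-m/2$. For $L\ge0$ with $\rho(L)\le r$, define

$$
X=L/s,\qquad R=(I-X)^{-1},\qquad v=R\mathbf 1,\qquad u=R^\top\mathbf 1 .
$$

Then $Lv\le sv$ and $L^\top u\le su$. By Lemma 2, $A$ contracts the associated norm by $e^{-2m/\theta}$. It remains to bound how fast this norm moves.

The entry $R_{ij}$ is the total $X$-weight of the walks from $j$ to $i$. Splitting at the first visit to $l$ shows that those passing through $l$ have total weight $R_{il}R_{lj}/R_{ll}$. This gives the classical inequality $R_{il}R_{lj}\le R_{ll}R_{ij}$ [14]. Summing over $l$ gives, entrywise,

$$
R^2\le(\operatorname{tr}R)\,R\le\frac{n}{1-r/s}\,R=\frac{2ns}{m}\,R .
$$

Interpolate linearly from $\log\gamma_t$ to $\log\gamma_{t+1}$ over unit time. The function $\log\rho(\Phi\Gamma)$ is convex in $\log\gamma$ [15], so $\rho(L)\le r$ along the way. Since $|\dot X|\le\delta X$ entrywise,

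$$
|\dot R|=|R\dot XR|\le\delta RXR\le\delta R^2\le\frac{2ns\delta}{m}R=\frac{2sm}{\theta}R .
$$

Thus the entries of $u$ and $v$, and with them the norm, change by a factor of at most $e^{2sm/\theta}$ per period. The net factor per period is at most $e^{-2(1-s)m/\theta}<1$. The norms are uniformly equivalent by Assumption 1, so the path is stable. ∎

### B. A traveling wave of gain

The lower bounds use a directed ring. Gains are high where the displacement currently is, and low elsewhere so that the monitor stays silent.

Take parameters $\mu,\sigma,w>0$, and put $r=r_*-\mu$ and $\gamma_+=r-\sigma$. On the ring let

$$
\Phi=I+(w/\gamma_+)\,T,
$$

where $T$ is the cyclic shift $j\to j+1$. Any remaining channels are uncoupled and have small constant gains. All ring gains will lie in $[1-3\theta/4,\gamma_+]$. Call $r-\gamma_j$ the *slack* of channel $j$, and call the channel *active* if $\gamma_j=\gamma_+$.

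*The monitor's reading.* On the ring,

$$
\det(\lambda I-L)=\prod_j(\lambda-\gamma_j)-\prod_j(w\gamma_j/\gamma_+).
$$

If the geometric mean of the slacks is at least $w$, this is positive for all $\lambda>r$. In that case $\rho(L)\le r$.

*Transport.* We have $[(I-L)^{-1}]_{jj}\ge1/(1-\gamma_j)\ge1/\theta$, so $-A$ is entrywise nonnegative. Put

$$
z=2(\mu+\sigma)/\theta,\qquad p=\frac{1-z}{1+z},
$$

so that $1-\gamma_+=\theta(1+z)/2$. If $j$ is active, then $(-A)_{jj}\ge p$. If $j$ and $j+1$ are both active, then

$$
(-A)_{j+1,j}\ge\frac{\theta w}{(1-\gamma_+)^2}\ge\frac{4w}{\theta}\,p .
$$

Suppose $k+1$ consecutive channels are active for $kJ$ periods. Counting the times at which the $k$ hops can occur, the entry of the product of the $-A_t$ that leads from the first channel to the last is at least

$$
\binom{kJ}{k}\Big(\frac{4w}{\theta}\Big)^kp^{kJ}. \tag{8}
$$

*Proof of (ii).* Let $k=\lfloor n/3\rfloor\ge n/5$, and use a ring of three arcs with $k$ channels each. Put $B=24^3$ and $\mu_0=\sqrt{\theta n\delta}/(B+1)$, and take

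$$
J=\Big\lceil\frac{\theta}{24\mu_0}\Big\rceil,\qquad \mu=\sigma=\frac\theta{24J},\qquad w=24\mu .
$$

Then $\mu_0/2\le\mu\le\mu_0$. Call an arc *resting* if its gains equal $\gamma_-=r-B\mu$. Since $(B+1)\mu\le\theta/4$, we have $\gamma_-\ge1-3\theta/4\ge\frac14$.

A stage consists of three phases, each of $kJ$ periods:

1. Arcs 1 and 2 are active, and arc 3 rests.
2. The gains of arc 1 fall geometrically to $\gamma_-$.
3. The gains of arc 3 rise geometrically to $\gamma_+$.

Then the labels rotate and the stage repeats. Some arc is always resting, so the slacks have geometric mean at least $B^{1/3}\mu=w$. Hence $\rho(L_t)\le r_*-\mu$. The speed is

$$
\frac{\log(\gamma_+/\gamma_-)}{kJ}\le\frac{4B\mu}{kJ}\le\frac{480B\mu^2}{\theta n}\le\delta .
$$

Apply (8) in phase 1, from the last channel of arc 1 to the last channel of arc 2. The latter channel stays active during phases 2 and 3. Here $4w/\theta=4/J$ and $\binom{kJ}k\ge J^k$, so the transport factor over a stage is at least $(4p^{3J})^k$.

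Since $z=1/(6J)$, we have $p^{-3J}\le e^{6J/(6J-1)}\le e^{6/5}<4$. The factor therefore exceeds one. Over the full cycle of three stages, the nonnegative product of the $-A_t$ has a diagonal entry greater than one. The path is unstable, and $m_n(\delta)\ge\mu_0/2$. ∎

*Proof of (iii).* Fix $0<x<1/(2e)$ and an even $q\ge4$. Use $q$ arcs of $k=\lfloor n/q\rfloor$ channels each, and take

$$
J=\Big\lceil\frac{\theta}{2x\sqrt{\theta n\delta}}\Big\rceil,\qquad \mu=\frac\theta{2J},\qquad \sigma=\frac\mu q .
$$

In the stated limit, $k,J\to\infty$ and $\mu\sim x\sqrt{\theta n\delta}$.

Stages now last $kJ$ periods. Arcs $a$ and $a+1$ are active in stage $a$, with indices modulo $q$. Give arc $a$ the gain $\gamma_+e^{-\delta d_a(t)}$, where $d_a(t)$ is the distance from $t$ to the periodic set of times at which the arc is active. The speed is at most $\delta$. All ring gains tend uniformly to $r_*$, because $\delta nJ\sim\mu/(2x^2)\to0$.

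At any time, after reordering, the numbers $d_a(t)/(kJ)$ are at least the entries of the list

$$
0,0,0,0,1,1,2,2,\dots,\tfrac q2-2,\tfrac q2-2 .
$$

An entry $i$ gives a slack of at least $(1+o(1))\,\mu\,\big(1+r_*i/(2x^2)\big)/q$. Let $G_q$ be the geometric mean of $\big(1+r_*i/(2x^2)\big)/q$ over the list, and take $w=(1-1/q)G_q\mu$. Then eventually $\rho(L_t)\le r_*-\mu$ for all $t$.

By Stirling's formula, $\binom{kJ}k^{1/k}\sim eJ$. Also $p^J\to e^{-2-2/q}$. So the $k$th root of (8) tends to

$$
2(1-1/q)\,G_q\,e^{-1-2/q}.
$$

Stirling's formula also gives $G_q\to r_*/(4ex^2)$ as $q\to\infty$. The displayed quantity then tends to $r_*/(2e^2x^2)\ge(2ex)^{-2}>1$. For a large fixed $q$, every stage therefore eventually amplifies, and the path is unstable as in (ii). Let $x\uparrow1/(2e)$. ∎

## VII. Application: Leveraged-Fund Monitoring

*Two channels.* By Theorem 1, the boundary is exact for $n=2$ if and only if $\phi_{12}\phi_{21}\le\phi_{11}\phi_{22}$. The Korean baseline in [1] is triangular and satisfies this condition. Within model (1), its boundary $0.56$ is valid however quickly fund capital moves. This does not settle on which side of the boundary that market lies.

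*Cross-impact.* Suppose traded values are constant, and let $\Lambda$ be the matrix of return impact per unit of currency traded. Then $\Phi$ is $\Lambda$ times a positive diagonal matrix. If $\Lambda$ is symmetric positive semidefinite, the alarm needs no margin. Symmetry and semidefiniteness also arise, in different models of linear price impact, as conditions for the absence of profitable round trips [16], [17].

*Thresholds.* Take $\theta=0.88$, five channels, and log-gains that move by at most $0.005$ per period. A threshold of $0.559$ is safe for every network with reciprocal components, by Theorem 2(i). A threshold of $0.411$ is safe for every nonnegative network, by (7).

Rule (7) does not cover abrupt regime changes. For those, a conservative test is $\rho(\Phi\,\mathrm{diag}(\gamma_{\max}))<r_*$, where $\gamma_{\max}$ bounds the path entrywise. Under this test, a single pair $u,v$ in Lemma 2 serves all periods.

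## VIII. Conclusion

For a nonnegative coupling and a common reversal fraction, the frozen spectral boundary is exact precisely when every strongly connected component is reciprocal and semidefinite. For slow gains, reciprocity alone keeps the required margin at most quadratic in their speed. Without structural information, the margin is of order $\sqrt{\theta n\delta}$ for $n\ge3$ and $n\delta\le\theta^3/16$.

We have not determined the best constant in the square-root law. Nor have we found the exact order for a fixed network that has zero entries and a nonreciprocal component. Our bounds place it between $\delta^2$ and $\sqrt\delta$, and between $\delta$ and $\sqrt\delta$ if that component is aperiodic. Channel-specific reversal fractions also remain to be treated.
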